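# Explicit solution to a two-player switching game with dynamics driven by both players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite-horizon zero-sum switching game in which each player has two regimes and the state is a geometric Brownian motion whose coefficients depend on both regimes. We solve the case, left open by El Asri and Paka, in which one mode (drift, volatility and profit function) applies when the regimes agree and another when they differ. The two profit functions may be different, subject to smoothness, growth and monotonicity conditions. The switching costs may have any sign, provided each player's round trip has a positive cost. We obtain the upper and lower values with at most four thresholds each, and show that they coincide everywhere if and only if the two round-trip costs differ. For power profits with a common exponent we also solve the game with four different diffusion operators, when the matrix of no-switching values has no pure saddle point, the costs are positive, and both costs of one player lie below both costs of the other.

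**AMS Classification subjects:** 60G40; 91A15; 93E20; 49L25.

## 1 Introduction

Switching games describe a conflict between two agents who each operate in one of finitely many regimes and pay a fixed price to change it. Consider two firms that each choose a technical standard. One benefits when the standards are compatible, the other when they are not, and demand evolves differently in the two situations. Each firm must then anticipate the reply to any change it makes.

We consider the following model. Players I and II choose regimes $\mu_t,\nu_t\in\{1,2\}$. With $I_t=(\mu_t,\nu_t)$, the state satisfies
$$dX_t=b_{I_t}X_t\,dt+\sigma_{I_t}X_t\,dW_t,\qquad X_0=x>0,\quad I_{0-}=(i,j).\tag{1.1}$$
Player I switches at times $\tau_n$ to regimes $\xi_n$, and player II at times $\rho_n$ to regimes $\eta_n$. Player I maximizes, and player II minimizes,
$$J=\mathbb E\Big[\int_0^\infty e^{-rt}f_{I_t}(X_t)\,dt-\sum_{n\ge1}e^{-r\tau_n}c_{\xi_{n-1}\xi_n}+\sum_{n\ge1}e^{-r\rho_n}\chi_{\eta_{n-1}\eta_n}\Big].\tag{1.2}$$
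Let $\mathcal L_{ij}$ be the generator in the pair $(i,j)$, write $i'=3-i$, and set
$$\mathcal R_{ij}=rv_{ij}-\mathcal L_{ij}v_{ij}-f_{ij},\qquad p_{ij}=v_{ij}-v_{i'j}+c_{ii'},\qquad q_{ij}=v_{ij'}+\chi_{jj'}-v_{ij}.$$
The Isaacs systems of the game are
$$\max\{\min[\mathcal R_{ij},p_{ij}],-q_{ij}\}=0,\qquad \min\{\max[\mathcal R_{ij},-q_{ij}],p_{ij}\}=0.\tag{1.3}$$

The general theory of these games and systems was developed by Tang and Hou [13], Djehiche, Hamadène, Morlais and Zhao [5], Hamadène, Martyr and Moriarty [9], and El Asri and Mazid [6]. Explicit solutions for one player were given by Dixit [4], Ly Vath and Pham [12], and Bayraktar and Egami [1]. Li and Ludkovski [11] studied threshold equilibria of nonzero-sum switching games.

The closest work is that of El Asri and Paka [7], who give explicit solutions of (1.3) for $f_{ij}=x^\gamma$. In [8] they treat several three-regime configurations with the same profit and nonnegative costs. Let $K_{ij}x^\gamma$ be the payoff when nobody switches. In Theorems 4.1–4.5 of [7] the diffusion depends on the regime of at most one player, so the game splits into two one-player problems. There is one other way to make the operators equal in pairs, namely $K_{11}=K_{22}\ne K_{12}=K_{21}$. This case is expressly excluded in [7], and different profit functions are left there for future work.

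We obtain the following results.

1. We solve the excluded case for all costs with $\bar c:=c_{12}+c_{21}>0$ and $\bar\chi:=\chi_{12}+\chi_{21}>0$, and for all pairs of profit functions satisfying [H2] and [H4] below (Theorems 4.1–4.4). At most four thresholds are needed. The switching regions depend on the sizes of the costs as well as on their signs.
2. In that case the upper and lower values coincide everywhere if and only if $\bar c\ne\bar\chi$. When $\bar c=\bar\chi$ we compute both.
3. For profits $k_{ij}x^\gamma$ we solve the game with four different diffusion operators, when $K_{11}\ge K_{22}>\max(K_{12},K_{21})$, the costs are positive, $c_{21}\le\chi_{21}$ and $\bar c<\bar\chi$ (Theorem 5.1). This parameter set has nonempty interior, and one switching region can be disconnected.

As in [7, 12], "explicit" means that the value is given by piecewise formulas whose constants are determined by smooth fit. Some of the smooth-fit equations are transcendental.

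Section 2 contains the assumptions and preliminary results, and Section 3 a verification result. Section 4 solves the case excluded in [7], and Section 5 treats four operators. Section 6 explains how to compute the thresholds and gives an example.

## 2 Problem formulation, assumptions and preliminary results

### 2.1 Problem formulation

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. With two regimes, a control is determined by its nondecreasing sequence of stopping times, which may take the value $\infty$.

All controls are required to be admissible: $\mathbb E\sum_ne^{-r\tau_n}<\infty$, and likewise for $(\rho_n)$. The partial sums of the costs of player I differ from those of $\frac{\bar c}2\sum_ne^{-r\tau_n}$ by a bounded amount, so this is the integrability condition of [7].

Two controls agree on $[0,\tau]$ if their counting processes do. A *strategy* maps the opponent's controls to one's own controls and preserves agreement on $[0,\tau]$ for every stopping time $\tau$. As in [7], we set
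$$\overline V_{ij}(x)=\inf_\varrho\sup_\xi J(\xi,\varrho(\xi)),\qquad \underline V_{ij}(x)=\sup_\vartheta\inf_\eta J(\vartheta(\eta),\eta),$$
where $\xi,\eta$ are controls and $\vartheta,\varrho$ are strategies of players I and II.

We write $D=x\frac d{dx}$, $(a)_\pm=\max(\pm a,0)$ and, for $k\neq0$,
$$T_k\phi=\phi-\tfrac1kD\phi=-\tfrac1k\,x^kD(x^{-k}\phi).\tag{2.1}$$
A function is *piecewise smooth* if it is $C^1$ on $(0,\infty)$ and is $C^2$ except at finitely many points, where its second derivative has one-sided limits. Inequalities involving second derivatives are understood away from these points. All intervals of states are intersected with $(0,\infty)$.

### 2.2 Assumptions

**[H1]** $r>0$, $\sigma_{ij}>0$ and $b_{ij}\in\mathbb R$.

The polynomial $Q_{ij}(k)=r-b_{ij}k-\frac12\sigma_{ij}^2k(k-1)$ then has roots $m_{ij}^-<0<m_{ij}^+$, and
$$\mathcal A_{ij}:=r-\mathcal L_{ij}=Q_{ij}(D)=r\,T_{m_{ij}^-}T_{m_{ij}^+}.$$

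**[H2]** $f_{ij}\in C^3(0,\infty)$, and $|D^kf_{ij}|\le C(x^{\gamma_0}+x^\gamma)$ for $0\le k\le3$, where $0<\gamma_0\le\gamma<\min_{i,j}m_{ij}^+$.

**[H3]** $\bar c>0$ and $\bar\chi>0$.

These three assumptions hold throughout. We denote by $\hat V_{ij}$ the payoff when nobody switches. If $f_{ij}=k_{ij}x^\gamma$, then $\hat V_{ij}=K_{ij}x^\gamma$ with $K_{ij}=k_{ij}/Q_{ij}(\gamma)$.

In Section 4 the triple $(b_{ij},\sigma_{ij},f_{ij})$ takes two values, called the modes $H$ and $L$. The roots are written $m^\pm$ for $H$ and $n^\pm$ for $L$. There we also assume:

**[H4]** The function $\Theta=\mathcal A_Lf_H-\mathcal A_Hf_L$ satisfies $D\Theta>0$ and $\Theta(\infty)=\infty$.

**Remark 2.1.** For profits $k_Hx^\gamma$ and $k_Lx^\gamma$ we have $\Theta=Q_H(\gamma)Q_L(\gamma)(K_H-K_L)x^\gamma$, so [H4] says only that $K_H>K_L$. Another example is $f_H=f_L=(1+x)^\gamma-1$, with $\gamma<1$, $\sigma_H=\sigma_L$ and $b_H>b_L$.

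### 2.3 Preliminary results

For $\varepsilon>0$, let $\theta_0=0$, and let $\theta_{k+1}$ be the first time after $\theta_k$ at which $|\log(X_t/X_{\theta_k})|=\varepsilon$. We call $[\theta_k,\theta_{k+1})$ a *block*.

**Lemma 2.1.** *The following bounds are uniform in the controls.*

1. *$\mathbb E[e^{-rt}X_t^\gamma]\le x^\gamma e^{-r_0t}$ with $r_0=\min Q_{ij}(\gamma)>0$, and $\sup_{t\le T}\mathbb E X_t^{2\gamma}\le C_Tx^{2\gamma}$.*
2. *$\mathbb E\sum_ke^{-r\theta_k}\le C_\varepsilon$.*
3. *For $z>0$ and $\delta\le1$, the set of $t\le T$ such that $X$ visits $z$ during $[t,t+\delta]$ has expected measure at most $C_T\delta^{1/4}$.*

*Proof.* Item 1 follows from Itô's formula.

The process $\log X$ has bounded coefficients. Hence, for small $\lambda>0$, the process $e^{-rt}\cosh(\lambda\log(X_t/X_{\theta_k}))$ is a supermartingale after $\theta_k$. Thus $\mathbb Ee^{-r\theta_{k+1}}\le\mathbb Ee^{-r\theta_k}/\cosh(\lambda\varepsilon)$, which gives item 2.

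The volatility of $\log X$ is bounded below. By Tanaka's formula and the occupation formula, $\log X$ spends an expected time at most $C_T\delta^{1/4}$ within distance $\delta^{1/4}$ of $\log z$ before $T$. By Doob's inequality, it moves by more than $\delta^{1/4}$ during $[t,t+\delta]$ with probability $O(\delta^{1/2})$. This gives item 3. ∎

The next lemma collects standard tools. The factorization of $\mathcal A$ is the Wiener–Hopf factorization used for optimal stopping in [2], and the change of variable in item 3 is that of [3].

**Lemma 2.2.** *Let $\mu<0<\nu$, let $\mathcal A=rT_\mu T_\nu$, and let $\phi$ be piecewise smooth.*

1. *On an interval, $T_\nu\phi$ is nondecreasing if and only if $x^{-\nu}D\phi$ is nonincreasing. In that case $\mathcal A\phi\ge rT_\nu\phi$ there.*
2. *On an interval, $T_\mu\phi$ is nondecreasing if and only if $x^{-\mu}D\phi$ is nondecreasing. In that case $\mathcal A\phi\le rT_\mu\phi$ there.*
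3. *If $\phi(x)=x^\mu\tilde\phi(x^{\nu-\mu})$, then $\mathcal A\phi$ has the sign of $-\tilde\phi''$.*
4. *Suppose that $\phi(0+)=0$, that $T_\nu\phi$ is nondecreasing, and that $T_\nu\phi(z)=\kappa$. Put $A=D\phi(z)/(\nu z^\nu)$. Then $\phi-Ax^\nu$ is nondecreasing from $0$ to $\kappa$ on $(0,z]$ and has derivative zero at $z$. Moreover, $\mathcal A(\phi-\kappa)\ge0$ on $(z,\infty)$.*

*Proof.* Items 1 and 2 follow from (2.1) applied to $D\phi$, together with
$$\mathcal A\phi/r=T_\nu\phi+|\mu|^{-1}DT_\nu\phi=T_\mu\phi-\nu^{-1}DT_\mu\phi.$$
Item 3 follows from $(D-\mu)(D-\nu)\phi=(\nu-\mu)^2x^{2\nu-\mu}\tilde\phi''$.

In item 4, the function $x^{-\nu}D(\phi-Ax^\nu)$ is nonincreasing and vanishes at $z$. The value of $\phi-Ax^\nu$ at $z$ is $T_\nu\phi(z)$, and the last assertion follows from item 1. ∎

**Lemma 2.3.** *Assume [H4] and put $g=\hat V_H-\hat V_L$. Let $T$ be the product of any sublist, possibly empty, of $T_{m^-},T_{m^+},T_{n^-},T_{n^+}$. Then $DTg>0$, and $Tg$ increases from $0$ to $\infty$. Also $|D^kg|\le C(x^{\gamma_0}+x^\gamma)$ for $k\le5$.*

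*Proof.* Let $k$ be one of the four roots. On functions bounded by $C(x^{\gamma_0}+x^\gamma)$, the operator $T_k$ has the inverse
$$T_k^{-1}\phi(x)=\int_0^\infty e^{-s}\phi(xe^{s/k})\,ds.$$
These inverses commute with each other and with $D$. They preserve positivity and the bound, and each gains one derivative. By Itô's formula, $\hat V_H=\mathcal A_H^{-1}f_H$ and $\hat V_L=\mathcal A_L^{-1}f_L$. Hence $\mathcal A_H\mathcal A_Lg=\Theta$, and $Tg$ is obtained from $r^{-2}\Theta$ by applying the inverses of the remaining factors. ∎

## 3 System of quasi-variational inequalities and switching regions

**Definition 3.1.** A *regular solution* consists of piecewise smooth functions $v_{ij}$ and of *switching regions* $S^\xi_{ij},S^\eta_{ij}$. Each region is a finite union of relatively closed intervals of $(0,\infty)$, and the following hold.

- **(A1)** $|v_{ij}|+|Dv_{ij}|+|D^2v_{ij}|\le C(1+x^\gamma)$, and each $D(v_{ij}-v_{kl})$ is bounded.
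- **(A2)** $p_{ij}\ge0$ with equality on $S^\xi_{ij}$, and $q_{ij}\ge0$ with equality on $S^\eta_{ij}$.
- **(A3)** $\mathcal R_{ij}\le0$ outside $S^\xi_{ij}$, and $\mathcal R_{ij}\ge0$ outside $S^\eta_{ij}$.

The regions are the sets where the players act. They may be smaller than the contact sets $\{p_{ij}=0\}$ and $\{q_{ij}=0\}$.

Verification theorems for switching games appear in [6, 9]. We prove the version we need, which allows negative costs and the case $\bar c=\bar\chi$.

**Proposition 3.1.** *Let $v$ be a regular solution.*

1. *It solves both systems (1.3) in the viscosity sense.*
2. *The rule "switch as soon as $X_t\in S^\xi_{I_t}$" is a strategy of player I that guarantees $J\ge v_{ij}(x)$. The corresponding rule of player II guarantees $J\le v_{ij}(x)$. Hence $\overline V\le v\le\underline V$.*
3. *If $\bar c\ne\bar\chi$, then $\overline V=v=\underline V$.*
4. *If $S^\eta_{22}$ and at least one of $S^\eta_{12},S^\eta_{21}$ are empty, then $\underline V=v$.*

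*Proof.* **Item 1.** By (A2) and (A3), both systems hold outside a finite set. At an exceptional point, a test function touching $v_{ij}$ from below has the same first derivative as $v_{ij}$, and its second derivative is at most the one-sided second derivatives of $v_{ij}$. The supersolution inequality follows by taking a one-sided limit. The subsolution inequality is symmetric.

**Item 2.** List simultaneous switches in any order. Let $\Pi^\xi$ be the sum of $e^{-r\tau_n}p_{kl}(X_{\tau_n})$ over the switches of player I, where $(k,l)$ is the pair just before the switch. Define $\Pi^\eta$ in the same way with $q$. Itô's formula, (A1) and Lemma 2.1(1) give
$$J=v_{ij}(x)-\mathbb E\int_0^\infty e^{-rt}\mathcal R_{I_t}(X_t)\,dt-\mathbb E\Pi^\xi+\mathbb E\Pi^\eta.\tag{3.1}$$
The functions $p_{kl},q_{kl}$ are Lipschitz in $\log x$, and
$$p_{kl}+p_{k'l}=\bar c,\qquad q_{kl}+q_{kl'}=\bar\chi.\tag{3.2}$$
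So, for small $\varepsilon$, a player who switches only inside his regions cannot make two consecutive switches in one block.

Let player I apply his rule after any switches that player II makes at the same instant. Each of his switches is then the first switch of its block, or directly follows a switch of player II. Therefore
$$\sum_ne^{-r\tau_n}\le\sum_ke^{-r\theta_k}+\sum_ne^{-r\rho_n}.$$
Apply this to the rule stopped after $N$ switches, and let $N\to\infty$. By Lemma 2.1(2), the rule gives an admissible control. It is nonanticipative by construction.

Under this rule $\Pi^\xi=0$ and $X_t\notin S^\xi_{I_t}$, so (3.1) gives $J\ge v_{ij}(x)$. The argument for player II is the same.

**Items 3 and 4.** By symmetry it suffices to prove $\underline V\le v$ under either hypothesis. Fix a strategy $\vartheta$ and $\delta\in(0,1]$. Against $\vartheta$, let player II switch only at the times $k\delta$, $k\ge1$, and do so exactly when $X_{k\delta}\in S^\eta_{I_{k\delta-}}$. This defines a control by induction on $k$, because a decision at $k\delta$ does not alter the response of $\vartheta$ before $k\delta$. The control is admissible.

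We list the switch of player II first at each grid time, so that $\Pi^\eta=0$. By (3.1),
$$J\le v_{ij}(x)+\ell_\delta-\mathbb E\Pi^\xi,\qquad \ell_\delta=C\,\mathbb E\int_0^\infty e^{-rt}(1+X_t^\gamma)\mathbf 1_{\{X_t\in S^\eta_{I_t}\}}\,dt.$$
If $J\le v_{ij}(x)$ for some $\delta$, there is nothing more to prove for this $\vartheta$. Otherwise $\mathbb E\Pi^\xi\le\ell_\delta$ is bounded uniformly in $\delta$, and we show that $\ell_\delta\to0$.

Consider four consecutive switches within one block. No two consecutive ones belong to player II. If two consecutive ones belong to player I, their values of $p$ add up to $\bar c+O(\varepsilon)$ by (3.2).

Otherwise the players alternate. The regimes then go once around the four pairs, and player II switches from two opposite pairs. This is impossible under the hypothesis of item 4. Under that of item 3, adding the four jumps of $v$ shows that the two values of $p$ add up to $\bar c-\bar\chi+O(\varepsilon)$. For small $\varepsilon$ this sum is either negative, which is impossible, or bounded away from zero.

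Thus, for a small fixed $\varepsilon$, the values of $p$ in each such group add up to at least some $\kappa>0$. The number $N_T$ of switches up to time $T$ therefore satisfies
$$N_T\le3\,\#\{k:\theta_k\le T\}+4e^{rT}\Pi^\xi/\kappa,$$
and its mean is bounded uniformly in $\delta$.

If $X_t\in S^\eta_{I_t}$, then during $[t,t+\delta]$ either a switch occurs or $X$ visits one of the finitely many endpoints of the regions. By Lemma 2.1(3), the expected measure of such $t\le T$ is at most $\delta\,\mathbb EN_{T+1}+C_T\delta^{1/4}$. The Cauchy–Schwarz inequality on $[0,T]$, and Lemma 2.1(1) beyond $T$, now give $\ell_\delta\to0$. Hence $\inf_\eta J(\vartheta(\eta),\eta)\le v_{ij}(x)$. ∎

## 4 Explicit solution: one mode when the regimes agree and another when they differ

In this section [H4] holds. The pairs $(1,1),(2,2)$ have mode $H$, and the pairs $(1,2),(2,1)$ have mode $L$. The opposite arrangement reduces to this one by renaming the regimes of one player.

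We look for a solution of the form
$$v_{ij}=\hat V_H-w_{ij}.$$
According to the mode, $\mathcal R_{ij}$ equals $\mathcal R_H[w_{ij}]$ or $\mathcal R_L[w_{ij}]$, where
$$\mathcal R_H[w]=-\mathcal A_Hw,\qquad \mathcal R_L[w]=\mathcal A_L(g-w).$$
Condition (A2) takes the following form.

| | Inequality | Left equality on | Right equality on |
|---|---|---|---|
| (O1) | $-c_{21}\le w_{12}-w_{22}\le c_{12}$ | $S^\xi_{22}$ | $S^\xi_{12}$ |
| (O2) | $-\chi_{21}\le w_{12}-w_{11}\le\chi_{12}$ | $S^\eta_{12}$ | $S^\eta_{11}$ |
| (O3) | $-c_{12}\le w_{21}-w_{11}\le c_{21}$ | $S^\xi_{11}$ | $S^\xi_{21}$ |
| (O4) | $-\chi_{12}\le w_{21}-w_{22}\le\chi_{21}$ | $S^\eta_{21}$ | $S^\eta_{22}$ |

Every $w_{ij}$ below is a linear combination of $1,g,x^{m^+},x^{n^+}$ near $0$, and of $1,x^{m^-}$ near $\infty$. So it is bounded, and (A1) holds.

### 4.1 The smooth-fit equations

The *rise* of a $C^1$ function $\phi$ is $\int_0^\infty(D\phi)_+\,dx/x$. Suppose that $\{D\phi>0\}$ is a nonempty interval $(x_0,x_1)$. We then say that $\phi$ *spans* $[\phi(x_0),\phi(x_1)]$ *on* $(x_0,x_1)$, where values at $0$ and $\infty$ are limits. We call $\phi(x_0)$ the *bottom* of $\phi$, and we put
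$$[\phi](x)=\phi\big(x_0\vee(x\wedge x_1)\big).$$
The function $[\phi]$ is $C^1$, with $D[\phi]=(D\phi)_+$. Prescribing the span thus imposes value matching and smooth fit at the two endpoints.

A *profile* is a function
$$\Phi=g+Ex^{m^-}+Gx^{n^-}-Bx^{m^+}-Fx^{n^+},\qquad E,G,B\ge0,\quad F>0.$$

**Lemma 4.1.** *Let $\Phi$ be a profile.*

1. *The set $\{D\Phi>0\}$ is a bounded interval $(x_0,x_1)$, possibly empty. Where it is nonempty, its endpoints and the span depend continuously on the coefficients, and $x_0=0$ if and only if $E=G=0$.*
2. *The rise is continuous in the coefficients. As a function of any one of them, it decreases to $0$, strictly while it is positive. If $B=0$, it tends to $\infty$ as $F\downarrow0$.*

*Proof.* Let $\mu=\max(m^-,n^-)$ and $\nu=\min(m^+,n^+)$. Each of the four powers enters $D\Phi$ with a nonpositive coefficient, and $T_\mu T_\nu$ maps each of them to a nonpositive function. Hence $T_\mu T_\nu D\Phi>0$ by Lemma 2.3.

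By Lemma 2.2(3), $x^{-\mu}D\Phi$ is a strictly concave function of $x^{\nu-\mu}$. So $\{D\Phi>0\}$ is an interval. If it is nonempty, then $D\Phi<0$ outside its closure, and its positive endpoints are simple zeros. This gives the continuity of the endpoints.

The bounds on $Dg$ show that $x_1<\infty$, and that $x_0>0$ if $E+G>0$. If $E=G=0$, then $T_\nu D\Phi>0$, so $x^{-\nu}D\Phi$ decreases and $x_0=0$.

It remains to check that the bottom is continuous at $E=G=0$, where it vanishes. It equals $\inf_{(0,x_*]}\Phi$ for any $x_*\in(x_0,x_1)$, so it is upper semicontinuous. It is also nonnegative, as one sees by dropping the terms in $E$ and $G$. This proves item 1.

Item 2 follows from dominated convergence and $g(\infty)=\infty$. ∎

**Lemma 4.2.** *Let $k\in\{m^-,n^-\}$.*

1. *Fix $E\ge0$ and $h>0$. For each $t\ge0$ there is a unique $F(t)>0$ such that $\Phi_t=g+Ex^{m^-}+tx^k-F(t)x^{n^+}$ has rise $h$. Its bottom $a(t)$ is continuous and increases strictly to $\infty$. The function $[\Phi_t]-a(t)$ is nonincreasing in $t$, and the left endpoint $x_0(t)$ is nondecreasing.*
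2. *For $0\le a<a'$, exactly one profile $g+tx^k-Fx^{n^+}$ spans $[a,a']$. Its coefficients are continuous in $(a,a')$ for $a>0$.*

*Proof.* By Lemma 4.1, $F(t)$ exists, is unique and continuous, and decreases strictly. Hence $a(t)$ is continuous.

Let $t<u$. Then $\Phi_u>\Phi_t$, and $D(\Phi_t-\Phi_u)$ changes sign once, from positive to negative. The function
$$([\Phi_t]-a(t))-([\Phi_u]-a(u))$$
is therefore first nondecreasing and then nonincreasing. It vanishes at $0$ and at $\infty$, so it is nonnegative. In particular $x_0(t)\le x_0(u)$.

If $u$ is close to $t$, then $0<x_0(u)<x_1(t)$, and so $a(u)>\Phi_t(x_0(u))\ge a(t)$. Thus $a$ increases strictly. For $t>0$,
$$a(t)=T_{n^+}\Phi_t(x_0(t))\ge\inf_{x>0}\big(T_{n^+}g(x)+tx^k\big),$$
and the right side tends to $\infty$ by Lemma 2.3.

For item 2, take $E=0$ and $h=a'-a$, so that $a(0)=0$. Continuity follows from the inverse function theorem, since the Jacobian of $(t,F)\mapsto(a,a')$ is $x_0^{n^+}x_1^k-x_0^kx_1^{n^+}\neq0$. ∎

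The next two lemmas give the inequalities needed for (A3). The first concerns the switches of player I, and the second those of player II.

**Lemma 4.3.** *Let $\Phi=g+Ex^{m^-}+Gx^{n^-}-Fx^{n^+}$ be a profile that spans $[a,a']$ on $(x_0,x_1)$. Put*
$$U=\Phi(\cdot\wedge x_1)-Ex^{m^-}=\begin{cases}U_0:=g+Gx^{n^-}-Fx^{n^+},&x<x_1,\\ a'-Ex^{m^-},&x\ge x_1,\end{cases}\tag{4.1}$$
*and let $(u_0,u_1)=\{DU_0>0\}$. This interval contains $(x_0,x_1)$, and $U$ is nondecreasing on $(u_0,\infty)$. Moreover:*

1. *The function $h_E=\mathcal A_L(g+Ex^{m^-})$ is first nonincreasing and then nondecreasing, and $h_E(x_0+)\le ra$.*
2. *$\mathcal R_L[U]=0$ on $(0,x_1)$, and $\mathcal R_L[U]\ge0$ on $(x_1,\infty)$.*
3. *$\mathcal R_H[U-a]\ge0$ on $(u_0,x_0)$.*
4. *If $G=0$, then $\mathcal R_H[U]\le0$ on $(0,\infty)$.*

Here and below, either phase of monotonicity may be absent.

*Proof.* The opening assertions follow from $DU_0\ge D\Phi$ and (4.1).

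1. We have $T_{m^-}Dh_E=T_{m^-}\mathcal A_LDg>0$, so $x^{-m^-}Dh_E$ increases. Also $h_E=\mathcal A_L\Phi$. If $x_0>0$, it is a local minimum of $\Phi$, so $h_E(x_0)\le ra$. If $x_0=0$, both sides vanish.

2. The first assertion is immediate. At the local maximum $x_1$ we have $h_E(x_1)\ge ra'>h_E(x_0+)$. So $h_E$ is nondecreasing after $x_1$, where $\mathcal R_L[U]=h_E-ra'$.

3. Put $\phi=x^{-m^-}DU_0$. By Lemma 4.1, $\{\phi>\lambda\}$ is an interval for every $\lambda\ge0$. We have $0<\phi\le|m^-|E$ on $(u_0,x_0)$, and $\phi>|m^-|E$ on $(x_0,x_1)$. Hence $\phi$ is nondecreasing on $(u_0,x_0)$. Since $T_{m^-}U(x_0)=a$, Lemma 2.2(2) gives $\mathcal A_HU\le ra$ there.

4. Put $\psi=x^{-m^+}DU$, which is nonnegative. By Lemma 4.1, its superlevel sets in $(0,x_1]$ are intervals starting at $0$. So $\psi$ is nonincreasing there, and by (4.1) also on $[x_1,\infty)$. Lemma 2.2(1) gives $\mathcal A_HU\ge rT_{m^+}U(0+)=0$. ∎

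**Lemma 4.4.** *In the setting of Lemma 4.3, let $\Psi=U-Bx^{m^+}$ with $B\ge0$. The set $\{D\Psi>0\}$ is an interval. The rise of $\Psi$ is continuous in all coefficients. As $B$ increases, it decreases from $a'-U(u_0)$ to $0$, strictly while it is positive.*

*Suppose that $\Psi$ spans $[d,d']$ on $(y_0,y_1)$. Then $u_0\le y_0<x_1$, the bottom $d$ is continuous in the coefficients, and $y_0=0$ if and only if $G=0$. If $B=0$, reset $y_1=\infty$; this does not change $[\Psi]$ or $d'=a'$. Put*
$$Y=U-\Psi(\cdot\wedge y_1)=\begin{cases}Bx^{m^+},&x<y_1,\\ U-d',&x\ge y_1.\end{cases}\tag{4.2}$$
*Then:*

1. *$\mathcal R_H[Y]=0$ on $(0,y_1)$, and $\mathcal R_H[Y]\le0$ on $(y_1,\infty)$.*
2. *$\mathcal R_L[Y+d]\le0$ on $(0,y_0)$.*
3. *$\mathcal R_L[Y]\ge0$ on $(0,\infty)$.*
4. *If $y_0\le x_0$, then $[\Phi]-[\Psi]\le\max(a-d,\,a'-d')$.*

*Proof.* Let $\psi=x^{-m^+}DU$ and $\lambda\ge0$. By Lemma 4.1, $\{\psi>\lambda\}$ meets $(0,x_1]$ in an interval. Since $\psi$ is nonincreasing on $[x_1,\infty)$, the whole set is an interval, and it starts before $x_1$ if it is nonempty. In particular $y_0$ and $d$ are the left endpoint and the bottom of the profile $U_0-Bx^{m^+}$. The opening assertions now follow from Lemma 4.1 and dominated convergence.

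*Item 1.* Only the case $B>0$ needs proof. We have $\psi>m^+B$ on $(y_0,y_1)$ and $0\le\psi\le m^+B$ afterwards. The superlevel sets are intervals, so $\psi$ is nonincreasing after $y_1$. Since $T_{m^+}U(y_1)=d'$, Lemma 2.2(1) gives $\mathcal A_HU\ge rd'$ there.

*Items 2 and 3.* Put
$$\zeta=\mathcal A_L(g-Bx^{m^+})=\mathcal R_L[U]+\mathcal A_L\Psi.$$
Then $\zeta(0+)=0$. If $y_0>0$, it is a local minimum of $\Psi$ lying below $x_1$, so $\zeta(y_0)\le rd$. If $B=0$, then $\zeta$ increases, and both items follow.

Let $B>0$. Since $T_{m^+}D\zeta>0$, the function $\zeta$ is first nondecreasing and then nonincreasing. Left limits at $y_1$, together with Lemma 4.3(2), give $\zeta(y_1)\ge rd'>rd$. Hence $\zeta$ is nondecreasing on $(0,y_0)$. This proves item 2 and shows that $d\ge0$.

It follows that $\zeta(y_1)>0$, so $\zeta\ge0$ on $(0,y_1)$. After $y_1$ we have $\mathcal R_L[Y]=\mathcal R_L[U]+rd'>0$. This proves item 3.

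*Item 4.* The bound is immediate on $(0,x_0]$ and on $[y_1,\infty)$, and it holds in the limit at $0$ and $\infty$. Between $x_0$ and $y_1$ the difference equals $Ex^{m^-}+Bx^{m^+}$, which is convex in $\log x$. ∎

We also need the solution of player I's problem when player II stays in regime 2. For the profit $x^\gamma$ it is due to Ly Vath and Pham [12].

If $c_{12}>0$, let $\Phi=g+Ex^{m^-}-Fx^{n^+}$ be the profile that spans $[(c_{21})_-,c_{12}]$, on $(x_0,x_1)$. If $c_{12}\le0$, set $E=x_0=x_1=0$. In both cases put
$$U=\begin{cases}g-Fx^{n^+},&x<x_1,\\ c_{12}-Ex^{m^-},&x\ge x_1,\end{cases}\qquad P=\begin{cases}U+c_{21},&x\le x_0,\\ -Ex^{m^-},&x>x_0.\end{cases}\tag{4.3}$$
Here $E$ and $x_0$ are positive exactly when $c_{21}<0$.

The difference $U-P$ equals $[\Phi]$ if $c_{12}>0$, and equals $c_{12}$ otherwise. So $(w_{12},w_{22})=(U,P)$ satisfies (O1) with $S^\xi_{12}=[x_1,\infty)$ and $S^\xi_{22}=(0,x_0]$. By Lemma 4.3, or directly when $c_{12}\le0$,
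$$\begin{aligned}&\mathcal R_L[U]\ge0,\ \text{ with equality on }(0,x_1),\\ &\mathcal R_H[P]\ge0,\ \text{ with equality on }(x_0,\infty).\end{aligned}\tag{4.4}$$

### 4.2 The solution

We first assume $\bar c\le\bar\chi$ and distinguish three structures of costs.

| Condition | Costs |
|---|---|
| **C1** | $c_{12}>0,\quad \chi_{12}>0,\quad \chi_{21}\ge(c_{21})_+$ |
| **C2** | $\chi_{12}\le\min(c_{12},0)$ |
| **C3** | $c_{21}<\chi_{21}<0$ |

**Lemma 4.5.** *If $\bar c\le\bar\chi$, one of C1–C3 holds, possibly after exchanging the labels 1 and 2 for both players.*

*Proof.* The exchange preserves the arrangement of the modes. Suppose that C2 and C3 fail in both labellings. Then $\chi_{12},\chi_{21}\ge0$.

If some cost of player I is nonpositive, choose the labels so that $c_{21}\le0$. Otherwise choose them so that $c_{21}\le\chi_{21}$, which is possible because $\bar c\le\bar\chi$. In both cases $c_{12}>0$ and $\chi_{21}\ge(c_{21})_+$. Finally $\chi_{12}\ne0$, since C2 fails. ∎

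In the following theorems, the regions that are not listed are empty.

**Theorem 4.1.** *Case where $\bar c\le\bar\chi$ and C1 holds.*

*Let $U,P$ be given by (4.3). If $\chi_{12}\ge c_{12}$, put $B=0$ and $y_1=\infty$. Otherwise let $B>0$ be the unique number for which $\Psi=U-Bx^{m^+}$ spans $[0,\chi_{12}]$, on $(0,y_1)$. Define*
$$w_{12}=U,\qquad w_{22}=P,$$
$$w_{11}=\begin{cases}Bx^{m^+},&x<y_1,\\ U-\chi_{12},&x\ge y_1,\end{cases}\qquad w_{21}=\begin{cases}g-\tilde Fx^{n^+},&x<z_1,\\ w_{11}+c_{21},&x\ge z_1.\end{cases}$$
*Here $z_1=0$ if $c_{21}\le0$. Otherwise $z_1$ is the least root of $T_{n^+}(g-w_{11})=c_{21}$, and $\tilde F$ makes $w_{21}$ continuous. Then $\hat V_H-w$ is a regular solution, with*
$$S^\xi_{12}=[x_1,\infty),\quad S^\xi_{22}=(0,x_0],\quad S^\xi_{21}=[z_1,\infty),\quad S^\eta_{11}=[y_1,\infty).$$

Thus player II switches only if $\chi_{12}<c_{12}$, that is, when his move provokes a more expensive reply.

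*Proof.* Here $G=0$, and $U$ rises from $0$ to $c_{12}$. Lemma 4.4 gives the number $B$, with $y_0=d=0$ and $d'=\min(\chi_{12},c_{12})$. We have $w_{11}=Y$ and $w_{12}-w_{11}=[\Psi]$. Hence (O1) and (O2) hold. By (4.4) and Lemma 4.4(1), so does (A3) for the pairs $(1,2)$, $(2,2)$ and $(1,1)$.

*The pair $(2,1)$.* If $c_{21}\le0$, then (O3) is immediate, and $\mathcal R_L[w_{21}]=\mathcal R_L[Y]-rc_{21}\ge0$ by Lemma 4.4(3).

Let $c_{21}>0$, so that $E=0$. We claim that $\omega=T_{n^+}(g-Y)$ is nondecreasing from $0$ to $\infty$. For $B=0$ this is Lemma 2.3. For $B>0$ we have $y_1<x_1$, and there are three intervals.

- On $(0,y_1)$, the function $u=D(g-Y)$ satisfies $u>D\Psi>0$. It also satisfies $T_\nu u>0$ for $\nu=\min(m^+,n^+)$. So $Du<\nu u\le n^+u$, which means $D\omega>0$.
- On $(y_1,x_1)$, we have $g-Y=Fx^{n^+}+\chi_{12}$, so $\omega=\chi_{12}$.
- On $(x_1,\infty)$, we have $\omega=T_{n^+}g-c_{12}+\chi_{12}$.

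This proves the claim. Lemma 2.2(4), applied to $g-Y$, shows that $w_{21}$ is $C^1$, that $0\le w_{21}-Y\le c_{21}$, and that $\mathcal R_L[w_{21}]\ge0$ after $z_1$. Before $z_1$ we have $\mathcal R_L[w_{21}]=0$. So (O3) and (A3) hold.

*Condition (O4).* We have $Y-P=[\Phi]-[\Psi]$. By Lemma 4.4(4),
$$w_{21}-w_{22}\le c_{21}+\max\big((c_{21})_-,(c_{12}-\chi_{12})_+\big)\le\chi_{21},$$
where the last step uses C1 and $\bar c\le\bar\chi$. On the other hand, $w_{21}-Y\ge-(c_{21})_-$ and $[\Phi]\ge(c_{21})_-$. Hence $w_{21}-w_{22}\ge-[\Psi]\ge-\chi_{12}$. ∎

**Theorem 4.2.** *Case where $\bar c\le\bar\chi$ and C2 holds.*

*Let $U,P,E$ be as in (4.3), and put*
$$w_{12}=U,\qquad w_{22}=P,\qquad w_{11}=U-\chi_{12}.$$
*If $c_{21}\le\chi_{12}$, put $z_0=z_1=0$. Otherwise there are unique $G\ge0$ and $\tilde F>0$ for which*
$$\tilde\Phi=g+Ex^{m^-}+Gx^{n^-}-\tilde Fx^{n^+}$$
*spans $[-\chi_{12},\bar c-\chi_{12}]$, on an interval $(z_0,z_1)$. Define*
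$$w_{21}=\begin{cases}P-\chi_{12},&x\le z_0,\\ g+Gx^{n^-}-\tilde Fx^{n^+},&z_0<x<z_1,\\ w_{11}+c_{21},&x\ge z_1.\end{cases}$$
*Then $\hat V_H-w$ is a regular solution, with*
$$S^\xi_{12}=[x_1,\infty),\quad S^\xi_{22}=(0,x_0],\quad S^\xi_{21}=[z_1,\infty),\quad S^\eta_{11}=(0,\infty),\quad S^\eta_{21}=(0,z_0].$$

*Proof.* Conditions (O1) and (O2) are immediate, and (4.4) gives (A3) for $(1,2)$ and $(2,2)$. Next, $\mathcal R_H[w_{11}]=\mathcal R_H[U]+r\chi_{12}$. If $c_{12}>0$, this is nonpositive by Lemma 4.3(4). Otherwise it equals $r(\chi_{12}-c_{12})\le0$.

Put $M=w_{21}-P+\chi_{12}$. Since $U-P\le c_{12}$ and $\bar c\le\bar\chi$, both (O3) and (O4) follow from
$$0\le M\le U-P+c_{21}.\tag{4.5}$$
If $c_{21}\le\chi_{12}$, then $M=U-P+c_{21}$ and $\mathcal R_L[w_{21}]=\mathcal R_L[U]+r(\chi_{12}-c_{21})\ge0$. This completes the proof in that case.

*Construction when $c_{21}>\chi_{12}$.* Apply Lemma 4.2(1) with the given $E$, with $k=n^-$ and with $h=\bar c$. If $c_{21}<0$, then $\Phi_0=\Phi$. Otherwise $E=0$. In both cases $\Phi_0$ has left endpoint $x_0$ and bottom $(c_{21})_-\le-\chi_{12}$. Hence $\tilde\Phi$ exists and is unique, $x_0\le z_0$, and
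$$0\le[\tilde\Phi]+\chi_{12}\le[\Phi_0]-(c_{21})_-\le U-P+c_{21}.\tag{4.6}$$

Only the last inequality needs explanation. It is an equality if $c_{21}<0$. If $c_{12}\le0$, its right side is $\bar c$. In the remaining case $F(0)\le F$, so $[\Phi_0]-[\Phi]$ is nondecreasing with limit $c_{21}$.

On $[z_1,\infty)$ we have $[\tilde\Phi]+\chi_{12}=\bar c$, so the last two inequalities in (4.6) are equalities there. It follows that $w_{21}=P+[\tilde\Phi]$ everywhere. Thus $w_{21}$ is $C^1$ and (4.5) holds.

*Condition (A3) for $(2,1)$.* On $(z_0,\infty)$, the function $w_{21}$ is the function (4.1) built from $\tilde\Phi$, and Lemma 4.3(2) applies.

On $(x_0,z_0)$ we have $\mathcal R_L[w_{21}]=h_E+r\chi_{12}$. By Lemma 4.3(1), applied to $\Phi_0$ and to $\tilde\Phi$, this is nonpositive at both ends and hence throughout.

On $(0,x_0)$ we have $\mathcal R_L[w_{21}]=r(\chi_{12}-c_{21})<0$. ∎

Under C3 the thresholds of the two players are coupled, and we determine them together. We use the Poincaré–Miranda theorem [10]: if $(\phi_1,\phi_2)$ is continuous on a rectangle, and each $\phi_k$ is nonpositive where the $k$-th coordinate is least and nonnegative where it is greatest, then $\phi_1$ and $\phi_2$ have a common zero.

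**Theorem 4.3.** *Case where $\bar c\le\bar\chi$ and C3 holds.*

*There are unique $E,G,F>0$ and $B\ge0$ with the following two properties:*

- *$\Phi=g+Ex^{m^-}+Gx^{n^-}-Fx^{n^+}$ spans $[-c_{21},c_{12}]$, on $(x_0,x_1)$;*
- *with $U$ given by (4.1), $\Psi=U-Bx^{m^+}$ spans $[-\chi_{21},\min(\chi_{12},c_{12})]$, on $(y_0,y_1)$.*

*We have $0<y_0\le x_0<x_1$. Moreover $B=0$, and so $y_1=\infty$ by the convention of Lemma 4.4, exactly when $\chi_{12}\ge c_{12}$. Define*
$$w_{12}=\begin{cases}Bx^{m^+}-\chi_{21},&x\le y_0,\\ g+Gx^{n^-}-Fx^{n^+},&y_0<x<x_1,\\ c_{12}-Ex^{m^-},&x\ge x_1,\end{cases}\qquad w_{22}=\begin{cases}w_{12}+c_{21},&x\le x_0,\\ -Ex^{m^-},&x>x_0,\end{cases}$$
$$w_{11}=\begin{cases}Bx^{m^+},&x<y_1,\\ w_{12}-\chi_{12},&x\ge y_1,\end{cases}\qquad w_{21}=w_{11}+c_{21}.$$
*Then $\hat V_H-w$ is a regular solution, with*
$$S^\xi_{12}=[x_1,\infty),\quad S^\xi_{22}=(0,x_0],\quad S^\xi_{21}=(0,\infty),\quad S^\eta_{11}=[y_1,\infty),\quad S^\eta_{12}=(0,y_0].$$

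*Proof.* Put $\alpha=-c_{21}$ and $\beta=-\chi_{21}$, so that $0<\beta<\alpha$.

*Step 1: existence.* For $(s,\lambda)\in[\beta,\alpha]\times[0,1]$, put $s'=s+\lambda(\alpha-s)$ and make three successive choices.

- Let $U_0=g+Gx^{n^-}-Fx^{n^+}$ span $[s,s'+\bar c]$, on $(u_0,u_1)$. Then $G,F>0$.
- Choose $E\ge0$ so that $\Phi=U_0+Ex^{m^-}$ has rise $\bar c$. Let $a$ be its bottom.
- Choose the least $B\ge0$ for which $\Psi$ has rise at most $\bar\chi$. Let $d$ be its bottom.

By Lemmas 4.1, 4.2 and 4.4, $a$ and $d$ are well defined and continuous in $(s,\lambda)$. Since $u_1\ge x_1$ and $u_0\le y_0$,
$$a+\bar c\ge\Phi(u_1)\ge s'+\bar c,\qquad d\le\Psi(u_0)\le s.$$
Thus $a\ge\alpha$ when $\lambda=1$, and $d\le\beta$ when $s=\beta$.

If $s'=s$, then $E=0$. In that case also $B=0$, because $\bar c\le\bar\chi$, and so $a=d=s$. Thus $a\le\alpha$ when $\lambda=0$, and $d=\alpha>\beta$ when $s=\alpha$.

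The Poincaré–Miranda theorem gives a point where $d=\beta$ and $a=\alpha$. At that point $E>0$, since otherwise $s'=s$ and $a=d$. If $B>0$, then $\Psi$ has rise $\bar\chi$, so $\chi_{12}=\Psi(y_1)<c_{12}$. If $B=0$, then $\Psi$ spans $[\beta,c_{12}]$ with $c_{12}-\beta\le\bar\chi$, so $c_{12}\le\chi_{12}$. In both cases the two spans are the required ones.

*Step 2: order of the thresholds.* Take any coefficients with the required spans. Then $0<y_0<x_1$ by Lemma 4.4. Suppose that $x_0<y_0$, and put
$$\delta=\Phi(\cdot\wedge x_1)-\Psi=Ex^{m^-}+Bx^{m^+}.$$
We have $\delta(y_0)>\alpha-\beta$ and $D\delta(y_0)=D\Phi(y_0)>0$. Hence $B>0$, and convexity in $\log x$ gives $\delta(y_1)>\alpha-\beta$. But
$$\delta(y_1)\le c_{12}-\chi_{12}\le\chi_{21}-c_{21}=\alpha-\beta.$$
This contradiction proves $y_0\le x_0$.

*Step 3: verification.* By Step 2, the formulas of the theorem can be written
$$w_{11}=Y,\qquad w_{12}=Y+[\Psi],\qquad w_{22}=w_{12}-[\Phi],\qquad w_{21}=Y+c_{21}.$$
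These functions are piecewise smooth and satisfy (O1)–(O3). The difference
$$w_{21}-w_{22}=c_{21}+[\Phi]-[\Psi]$$
is at least $-[\Psi]\ge-\chi_{12}$. By Lemma 4.4(4) it is at most $c_{21}+\alpha-\beta=\chi_{21}$. So (O4) holds.

We check (A3) for each pair.

- For $(1,1)$, it is Lemma 4.4(1).
- For $(2,1)$, it follows from Lemma 4.4(3) and $c_{21}<0$.
- For $(1,2)$, use Lemma 4.4(2) on $(0,y_0)$. Afterwards $w_{12}=U$, and Lemma 4.3(2) applies.
- For $(2,2)$, we have $\mathcal R_H[w_{22}]=r(\alpha-\beta)>0$ on $(0,y_0)$. On $(y_0,x_0)\subset(u_0,x_0)$, Lemma 4.3(3) applies. After $x_0$ we have $\mathcal R_H[w_{22}]=0$.

*Step 4: uniqueness.* By Proposition 3.1(4), every choice of coefficients with the required spans gives $w=\hat V_H-\underline V$. The function $w_{22}$ near $\infty$ determines $E$, and $w_{11}$ near $0$ determines $B$. Then $[\Phi]=w_{12}-w_{22}$ determines $G$ and $F$. ∎

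For $\bar c\ge\bar\chi$, let $\tilde w$ denote the functions produced by Lemma 4.5 and Theorems 4.1–4.3 with the same $g$, with $m^\pm$ and $n^\pm$ exchanged, and with the costs
$$(\tilde c_{12},\tilde c_{21},\tilde\chi_{12},\tilde\chi_{21})=(\chi_{12},\chi_{21},c_{21},c_{12}).$$

**Theorem 4.4 (value of the game).** *Assume [H1]–[H4], with mode $H$ when the regimes agree and mode $L$ when they differ.*

1. *If $\bar c<\bar\chi$, then $\overline V_{ij}=\underline V_{ij}=\hat V_H-w_{ij}$.*
2. *If $\bar c>\bar\chi$, then $\overline V_{ij}=\underline V_{ij}=\hat V_L+\tilde w_{ji'}$.*
3. *If $\bar c=\bar\chi$, then $\underline V_{ij}=\hat V_H-w_{ij}$ and $\overline V_{ij}=\hat V_L+\tilde w_{ji'}$. In particular $\underline V_{ij}(x)-\overline V_{ij}(x)\to\infty$ as $x\to\infty$.*

*In cases 1 and 2 both players have optimal strategies whose switching regions are empty, equal to $(0,\infty)$, or of the form $(0,z]$ or $[z,\infty)$. At most four thresholds occur in all.*

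*Proof.* Let $\bar c\le\bar\chi$. In each of Theorems 4.1–4.3, $S^\eta_{22}$ and one of $S^\eta_{12},S^\eta_{21}$ are empty. Proposition 3.1 gives all the assertions involving $w$.

Let $\bar c\ge\bar\chi$, and consider the game with payoff $-J$. Its maximizer is player II, whose regime we label $j$. Its minimizer is player I, whose regime we now label $i'$. The mode is $(\mathcal A_L,-f_L)$ when these labels agree and $(\mathcal A_H,-f_H)$ when they differ. The functions $\Theta$ and $g$ are unchanged, and the costs are $\tilde c,\tilde\chi$.

The lower value of this game is $-\overline V_{ij}$. By the first part it equals $-\hat V_L-\tilde w_{ji'}$, and so does the upper value when $\bar c>\bar\chi$.

In case 3 the difference of the two values is $g-w_{ij}-\tilde w_{ji'}$. It tends to $\infty$ because $w$ and $\tilde w$ are bounded. ∎

**Remark 4.1.** The equality $\bar c=\bar\chi$ means that a tour of the four pairs has zero net cost, which the usual no-free-loop condition excludes (see [9]). Case 3 shows that the equality of values quoted in [7, Lemma 3.1] needs such a condition.

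**Remark 4.2.** The arrangements treated in [7] follow from (4.3). Suppose that the mode is $L$ for $i=1$ and $H$ for $i=2$. By (4.4),
$$v_{1j}=\hat V_H-U-(\chi_{jj'})_-,\qquad v_{2j}=\hat V_H-P-(\chi_{jj'})_-$$
is a regular solution. Here $S^\xi_{1j}=[x_1,\infty)$ and $S^\xi_{2j}=(0,x_0]$, while player II switches at once if his cost is negative and never otherwise. Neither rule depends on the opponent's control. So the rules form a saddle point, and $v$ is the value for all costs satisfying [H3].

A mode depending only on $j$ is handled by exchanging the players. If all four $\hat V_{ij}$ equal one function $\hat V$, the same argument gives the value $\hat V+(c_{ii'})_--(\chi_{jj'})_-$. For the profit $x^\gamma$, Theorem 4.4 therefore completes the solution of the game with operators equal in pairs.

## 5 Explicit solution: power profits with four different diffusion operators

We now drop [H4] and let $f_{ij}=k_{ij}x^\gamma$, with $k_{ij}\in\mathbb R$ and $0<\gamma<\min m^+_{ij}$.

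**Theorem 5.1.** *Case where $K_{11}\ge K_{22}>\max(K_{12},K_{21})$.*

*Suppose that the four costs are positive, that $c_{21}\le\chi_{21}$, and that $\bar c<\bar\chi$. Then the game has a value, with $v_{22}=K_{22}x^\gamma$ and*
$$v_{12}=\begin{cases}K_{12}x^\gamma+Fx^{m_{12}^+},&x<x_1,\\ v_{22}-c_{12},&x\ge x_1,\end{cases}\qquad v_{11}=\begin{cases}K_{11}x^\gamma-Bx^{m_{11}^+},&x<y_1,\\ v_{12}+\chi_{12},&x\ge y_1.\end{cases}$$
*The thresholds are the unique solutions of*
$$(K_{22}-K_{12})x_1^\gamma=\frac{m_{12}^+c_{12}}{m_{12}^+-\gamma},\qquad T_{m_{11}^+}(K_{11}x^\gamma-v_{12})(y_1)=\chi_{12},$$
*and $F,B$ are fixed by continuity. The one exception is the case $K_{11}=K_{22}$, $\chi_{12}\ge c_{12}$, where $B=0$ and $y_1=\infty$.*

*Put $\varphi=v_{11}-K_{21}x^\gamma-c_{21}$. Then*
$$v_{21}(x)=K_{21}x^\gamma+\min_{A,A'}\big(Ax^{m_{21}^+}+A'x^{m_{21}^-}\big),\tag{5.1}$$
*where the minimum is over the pairs $A,A'\ge0$ for which the bracket majorizes $\varphi$ on $(0,\infty)$.*

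*Optimal switching regions are*
$$S^\xi_{12}=[x_1,\infty),\qquad S^\eta_{11}=[y_1,\infty),\qquad S^\xi_{21}=\{v_{21}=v_{11}-c_{21}\},$$
*the others being empty. The set $S^\xi_{21}$ is a union of at most three intervals, one of them unbounded.*

*Proof.* Let $\mathcal K$ be the class of piecewise smooth $\phi$ such that $\phi(0+)=D\phi(0+)=0$ and $x^{-\gamma}D\phi$ is nonnegative and nonincreasing. For $\phi\in\mathcal K$ and every pair $(i,j)$, the function $T_{m_{ij}^+}\phi$ is nondecreasing from $0$, strictly where $D\phi>0$. Hence $\mathcal A_{ij}\phi\ge0$ by Lemma 2.2(1).

*Step 1: the pairs $(1,2)$ and $(1,1)$.* Apply Lemma 2.2(4) to $(K_{22}-K_{12})x^\gamma$, with $\kappa=c_{12}$. It gives (A3) for $(1,2)$. It also shows that $v_{22}-v_{12}$ belongs to $\mathcal K$ and takes values in $[0,c_{12}]$.

Hence $\phi=K_{11}x^\gamma-v_{12}\in\mathcal K$. The function $T_{m_{11}^+}\phi$ is unbounded if $K_{11}>K_{22}$, and otherwise equals $c_{12}$ from $x_1$ on. So $y_1$ is well defined.

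Apply Lemma 2.2(4) to $\phi$, with $\kappa=\chi_{12}$. It gives (A3) for $(1,1)$ and $B\ge0$. It also shows that $v_{11}-v_{12}$ belongs to $\mathcal K$ and takes values in $[0,\chi_{12}]$. In the exceptional case $v_{11}=v_{22}$, and these conclusions are immediate.

*Step 2: the pair $(2,1)$.* We use the concave majorant method of [3]. Let $\tilde\varphi$ be the transform of $\varphi$ in Lemma 2.2(3) for $\mathcal A_{21}$. It is $C^1$, it is negative near $0$, and it tends to $0$ there.

For large $x$, $\varphi$ equals $(K_{22}-K_{21})x^\gamma$ plus a constant. So $\tilde\varphi$ is eventually concave and increasing, and the intercepts of its tangents tend to $\infty$. Its least concave majorant is therefore $C^1$, is linear near $0$, and equals $\tilde\varphi$ near $\infty$. It is affine on each interval where it differs from $\tilde\varphi$.

Formula (5.1) is this majorant in the original variable. Thus $v_{21}\ge v_{11}-c_{21}$ and $\mathcal R_{21}\ge0$, with $\mathcal R_{21}=0$ outside $S^\xi_{21}$.

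No contact point lies inside an interval of strict convexity of $\tilde\varphi$, and the contact points in an interval of concavity form an interval. So it suffices to count the maximal nondegenerate intervals on which $\mathcal A_{21}\varphi\ge0$. A nonzero combination of three powers has at most two positive zeros.

- On $(0,y_1)$, $\mathcal A_{21}\varphi$ is a combination of $1,x^\gamma,x^{m_{11}^+}$ and starts negative. This gives at most one interval.
- After $x_1\vee y_1$, it is increasing. This gives at most one interval.
- On $(y_1,x_1)$, if this is nonempty, it is a combination of $1,x^\gamma,x^{m_{12}^+}$. This gives at most two intervals. If there are two, the second reaches $x_1$. Since $D^2v_{12}$ jumps down at $x_1$, $\mathcal A_{21}\varphi$ jumps up there, and that interval merges with the unbounded one.

Hence $S^\xi_{21}$ has at most three components, and $v_{21}$ is piecewise smooth.

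*Step 3: the remaining inequalities.* The function $v_{11}-v_{12}+(K_{22}-K_{21})x^\gamma$ belongs to $\mathcal K$ and majorizes $\varphi$. Its transform is thus a concave majorant of $\tilde\varphi$, and
$$v_{21}\le v_{11}-v_{12}+v_{22}.$$
By Step 1, this gives both $v_{21}\le v_{11}+c_{12}$ and $v_{21}\le v_{22}+\chi_{12}$.

Put $\delta=v_{11}-v_{22}$, which vanishes identically if $y_1=\infty$. Otherwise $\delta\ge\chi_{12}-c_{12}$ on $[y_1,\infty)$. On $(0,y_1)$ it starts from $0$, and is first nondecreasing and then nonincreasing. So $\delta\ge-(c_{12}-\chi_{12})_+$ everywhere, and
$$v_{22}-v_{21}\le c_{21}-\delta\le c_{21}+(c_{12}-\chi_{12})_+\le\chi_{21}.$$
This completes (A2).

Near $0$ each $v_{ij}$ is a combination of positive powers, and near $\infty$ it equals $K_{22}x^\gamma$ plus a constant. So (A1) holds, and Proposition 3.1 applies. ∎

**Corollary 5.1.** *Let $f_{ij}=k_{ij}x^\gamma$, and suppose that $(K_{ij})$ has no pure saddle point. Suppose also that the costs are positive, and that both costs of one player are smaller than both costs of the other. Then the game has a value. It is given by Theorem 5.1, after renaming the regimes and possibly exchanging the players.*

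*Proof.* Exchanging the players replaces $K$ by $-K^\top$, so we may assume that player I has the smaller costs. A $2\times2$ matrix has no pure saddle point exactly when both entries of one diagonal exceed both entries of the other. We can therefore rename the regimes so that $K_{11}\ge K_{22}>\max(K_{12},K_{21})$. ∎

**Remark 5.1.** The region $S^\xi_{21}$ can be disconnected, even when the $K_{ij}$ are equal in pairs. Take $K_{11}=K_{22}>K_{12}=K_{21}$, with $m_{21}^+<m_{12}^+$ and $\chi_{21}$ large. For $\chi_{12}<c_{12}$ we have $y_1<x_1$, and on $(y_1,x_1)$
$$\mathcal A_{21}\varphi=FQ_{21}(m_{12}^+)x^{m_{12}^+}+r(\chi_{12}-c_{21}).$$
Since $Q_{21}(m_{12}^+)<0$, we can fix $\chi_{12}$ so small that this is negative near $x_1$ for every $c_{21}>0$. The points just below $x_1$ are then outside $S^\xi_{21}$.

Every maximizer of $x^{-m_{21}^+}\varphi$ belongs to $S^\xi_{21}$. As $c_{21}\downarrow0$ the maximum tends to $\infty$, while the function stays bounded on $[y_1,\infty)$. So for small $c_{21}$ the region contains a point below $y_1$, as well as all large $x$.

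## 6 Numerical procedure and illustration

We return to the setting of Section 4. Under C1 and C2, all constants are found by successive or nested bisections, using the monotonicity in Lemmas 4.1, 4.2 and 4.4. Under C3, one solves the two equations $d=\beta$, $a=\alpha$ on the rectangle in the proof of Theorem 4.3.

For power profits the equations simplify. Write $g=\Delta x^\gamma$, $m=m^+$ and $n=n^+$. Suppose that $g+tx^k-Fx^n$ spans $[a,a']$ on $(x_0,x_1)$. If $a=0$, then
$$\Delta x_1^\gamma=\frac{n\,a'}{n-\gamma},\qquad F=\frac\gamma n\,\Delta x_1^{\gamma-n}.$$
If $a>0$, evaluate $T_n$ and $T_k$ of the profile at both endpoints. With $\lambda=x_1/x_0$, this gives a scalar equation of the type found in [12]:
$$\Delta x_0^\gamma=\frac n{n-\gamma}\cdot\frac{a'-a\lambda^k}{\lambda^\gamma-\lambda^k}=\frac k{k-\gamma}\cdot\frac{a\lambda^n-a'}{\lambda^n-\lambda^\gamma}.$$

In Theorem 4.1, suppose that all costs are positive and $\chi_{12}<c_{12}$. Then $y_1=\theta x_1$, where $\theta\in(0,1)$ is the unique root of
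$$n(m-\gamma)\theta^\gamma-\gamma(m-n)\theta^n=m(n-\gamma)\,\chi_{12}/c_{12}.$$
If moreover $c_{21}>\chi_{12}$, then $\Delta z_1^\gamma=\frac n{n-\gamma}(\bar c-\chi_{12})$.

**Example.** Take $r=1$, $f_{ij}=\sqrt x$, $(b_H,\sigma_H^2)=(\frac14,\frac12)$ and $(b_L,\sigma_L^2)=(0,1)$. Then $m=n=2$, $K_H=\frac{16}{15}$ and $K_L=\frac89$. Let $c_{12}=c_{21}=6$, $\chi_{12}=3$ and $\chi_{21}=10$.

In the variable $s=g(x)=\frac8{45}\sqrt x$, the value is $v_{ij}=6s-w_{ij}$, where $w_{22}=0$ and
$$w_{12}=\begin{cases}s-\frac{s^4}{2048},&s<8,\\ 6,&s\ge8,\end{cases}\quad w_{11}=\begin{cases}\frac{7s^4}{2048},&s<4,\\ w_{12}-3,&s\ge4,\end{cases}\quad w_{21}=\begin{cases}s-\frac{s^4}{6912},&s<12,\\ 9,&s\ge12.\end{cases}$$
The optimal actions are as follows.

| Pair | $s<4$ | $4\le s<8$ | $8\le s<12$ | $s\ge12$ |
|---|---|---|---|---|
| $(2,1)$ | continue | continue | continue | I switches |
| $(1,1)$ | continue | II switches | II switches | II switches |
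| $(1,2)$ | continue | continue | I switches | I switches |
| $(2,2)$ | continue | continue | continue | continue |

**Interpretation.** Player I has the cheaper round trip, so he secures mode $H$ when the state is large. Player II still gains by leaving $(1,1)$: he pays 3 and forces a reply that costs 6. Player I anticipates this and delays his switch from $(2,1)$ until $s=12$. If $\chi_{12}$ is raised to 6, no sign changes, but player II never switches and both thresholds of player I become $s=8$.

## 7 Conclusion

Under [H1]–[H4] we have solved, for all signs of the costs, the two-regime game whose mode depends on whether the regimes agree. The player with the cheaper round trip obtains the value of his preferred mode up to a bounded correction, described by at most four thresholds. With equal round-trip costs, the upper and lower values differ for large states.

For power profits we have also solved a class of games with four different operators. We have not treated general four-operator games whose matrix $(K_{ij})$ has a pure saddle point, or whose costs lie outside the range of Theorem 5.1.
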